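# The Price of Monotonicity in Accelerated Dual Methods for Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Accelerated dual methods do not improve the dual function at every step. We determine how often they must fail to. Suppose that the dual function has an $M$-Lipschitz derivative of order $p-1\ge1$ and a maximizer of norm at most $R$. Call an evaluation of the dual function a *reversal* if its value is worse than that of the preceding evaluation. In sufficiently high dimension, the best worst-case dual suboptimality attainable with $N\ge3$ evaluations and at most $B\le N$ reversals is**

$$\Theta\!\left(\frac{MR^p}{N^{p-1}(B+1)^{p/2}}\right),$$

**with constants depending only on $p$. The lower bound covers all methods, including randomized ones, that access the problem through values and derivatives of the dual function. A deterministic method that knows $M$ and $R$ attains it. In particular, the classical method of multipliers is optimal among monotone methods, and the rate $\mathcal O(1/N^2)$ requires a constant fraction of reversals in the worst case. We also consider deterministic methods that take one regularized Taylor step per iteration and give a dimension-free guarantee for the result of every step. No such method has rate $\mathcal O(1/k^a)$ with $a>p$, so the rate-matching discretization of the Euler–Lagrange flow has the best exponent in this class.**

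## I. Introduction

Many problems in resource allocation, networking and predictive control have the form

$$\min_{x} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$

with $f$ convex. A dual method proposes a multiplier, minimizes the Lagrangian, and uses the result to propose the next multiplier. The classical schemes improve the dual value at every proposal. Accelerated schemes are faster, but they oscillate.

The rates at the two extremes are well understood. Suppose that the dual function has a Lipschitz derivative of order $p-1$. The monotone gradient, cubic Newton and tensor methods converge as $\mathcal O(1/k^{p-1})$ [2]–[4]. Nesterov's acceleration gives $\mathcal O(1/k^p)$ [5]–[7], and arises as a discretization of an Euler–Lagrange equation [8]. Monteiro–Svaiter acceleration gives $\mathcal O(1/k^{(3p-2)/2})$ [9]–[11], which is optimal [12]–[15].

Fazlyab, Koppel, Ribeiro and Preciado [1] carried the variational approach over to (1). They remark, without proof, that oscillation is inherent to acceleration [1, §V-B]. Nesterov makes a similar comment about relaxation sequences [2, §2.2]. They also ask which stable discretization of the flow is fastest [1, §III-D].

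The existing theory concerns particular algorithms. Monotone and restarted variants of acceleration [16], [17] still evaluate the objective at points where it may get worse, and so does gradient descent with long steps [18], [19]. Lower bounds are known for methods with prescribed update structures [20], and many individual discretizations have been analyzed [21]–[23]. To our knowledge, no previous result quantifies the oscillation that an arbitrary method needs. We therefore ask: *how fast can a method be if its objective value may get worse only $B$ times?*

We answer this question up to constants, for every $p$ and every $B$ (Theorem 3). We also show that the exponent $p$ cannot be improved by a deterministic method unless some of its Taylor steps are exempt from the guarantee (Theorem 4). Each of the three classical exponents is thus optimal in its own class:

| Requirement on the method | Best exponent |
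|---|---|
| No reversals | $p-1$ |
| Guarantee holds for every Taylor step (deterministic) | $p$ |
| None (previously known) | $(3p-2)/2$ |
| At most $N^\theta$ reversals, $0\le\theta\le1$ | $p-1+\theta p/2$ |

The results apply equally to unconstrained convex minimization.

The lower bound (Section III) uses several known tools: the maximum of affine functions [12], local smoothing [24]–[26], and random rotations with a radial term [14], [27], [28]. The new ingredient is a sequence of randomly placed walls, each of which costs either a reversal or many steps with constant probability. The algorithm (Section IV) combines ideas from ball acceleration [29] and level methods [30]. Section V applies the results to the schemes of [1].

## II. Linearly Constrained Convex Optimization

### A. Notation and preliminaries

Norms are Euclidean, and derivatives carry the induced operator norm. Fix an integer $p\ge2$. The class $\mathcal F_p(M,R)$ consists of the convex functions $F:\mathbb R^m\to\mathbb R$ whose derivative of order $p-1$ is $M$-Lipschitz and which have a minimizer $\lambda_\star$ with $\|\lambda_\star\|\le R$. We write $F_\star=F(\lambda_\star)$.

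Let $F_{p-1}(\cdot\,;z)$ be the Taylor polynomial of degree $p-1$ at $z$. Then

$$|F(u)-F_{p-1}(u;z)|\le\frac{M}{p!}\|u-z\|^p,\qquad \|\nabla F(u)-\nabla F_{p-1}(u;z)\|\le\frac{M}{(p-1)!}\|u-z\|^{p-1}. \tag{2}$$

The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$ and may change between statements.

### B. Problem Statement

For $\rho\ge0$, the (augmented) dual function of (1) is

$$d(\lambda)=\inf_x\ f(x)+\lambda^\top(Ax-b)+\frac\rho2\|Ax-b\|^2. \tag{3}$$

We set $F=-d$ and assume only that $F\in\mathcal F_p(M,R)$. For closed proper convex $f$ and $\rho>0$, this holds with $p=2$ and $M=1/\rho$ whenever a dual solution of norm at most $R$ exists [1, Lemma 3].

Conversely, every $F\in\mathcal F_p(M,R)$ arises from (3). Take $A=-I$, $b=0$, $\rho=0$ and $f=F^*$, the convex conjugate. For $p=2$ one may instead take $\rho=1/M$ and the convex function $f=F^*-\frac\rho2\|\cdot\|^2$. In both cases the Lagrangian minimizer is $\nabla F(\lambda)$, so it carries no information beyond the dual gradient.

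A *method* makes queries $y_1,\dots,y_N\in\mathbb R^m$ and then outputs a point $\hat y$. Each query returns the value of $F$ and all its derivatives that exist at that point. The queries and the output may be arbitrary measurable functions of the earlier answers and of a random seed.

An index $2\le k\le N$ is a *reversal* if $F(y_k)>F(y_{k-1})$. A method has *budget $B$* if its expected number of reversals is at most $B$ on every $F\in\mathcal F_p(M,R)$. We study

$$\mathcal E_p(N,B)=\sup_m\ \inf_{\text{methods with budget }B}\ \sup_{F\in\mathcal F_p(M,R)}\mathbb E\,[F(\hat y)-F_\star]. \tag{4}$$

A reversal counts once, however large it is. A method may therefore climb to a very bad value and then make many queries on the way down. The lower bound must show that this does not help.

## III. Acceleration Requires Reversals

### A. A Smooth Maximum

Let $\xi_1,\xi_2,\dots$ be independent, with density $\varphi(t)\propto e^{-1/(t(1-t))}$ on $(0,1)$. For a vector $z$ of any length, define

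$$S(z)=\mathbb E\max_i(z_i+\xi_i).$$

**Lemma 1** *The function $S$ is convex and infinitely differentiable, its gradient lies in the unit simplex, and $\max_i z_i\le S(z)\le\max_i z_i+1$. Coordinates with $z_j<\max_i z_i-1$ can be deleted without changing $S$ near $z$. For each $r\ge1$, $\|D^rS\|$ is bounded by a constant depending only on $r$.*

Proof: See Appendix VII-A. ■

### B. Floors and Walls

Given integers $N\ge1$ and $0\le B\le N$, set

$$n=\Big\lceil\frac N{B+1}\Big\rceil,\quad T=40n,\quad J=48(B+1),\quad D=3JT,\quad W=D\sqrt{5J}.$$

Let $u_1,v_1,\dots,u_J,v_J$ be a uniformly random orthonormal system in $\mathbb R^m$. Independently, let $t_1,\dots,t_J$ be independent and uniform on $[2,T]$. Define

$$\begin{aligned}
\ell_0(y)&=2\sqrt{W^2+\|y\|^2}-4W,\\
\ell_j(y)&=u_j^\top y-jT,\\
w_j(y)&=(v_j-u_j)^\top y-jT-t_j,\qquad 1\le j\le J,\\
G(y)&=S\big(\ell_0(y),\ell_1(y),w_1(y),\dots,\ell_J(y),w_J(y)\big).
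\end{aligned} \tag{5}$$

The *floor* $\ell_j$ invites the method to move along $-u_j$, and the *wall* $w_j$ stands at an unknown distance in that direction. Short steps take long to reach the wall, while long steps are likely to climb it. A new floor is visible only from points where $G$ is already low, so an earlier climb cannot pay for the crossing.

To make this precise, we run the method against an auxiliary oracle, treating its output as query $y_{N+1}$. The pieces in (5) are *exposed* in the order listed, and initially only $\ell_0$ is exposed. The *nominal value* of the next piece omits the term containing its new direction. It is $-jT$ for $\ell_j$ and $-u_j^\top y-jT-t_j$ for $w_j$.

At query $y_k$, the auxiliary oracle proceeds as follows.

1. Let $P_k$ be the largest value at $y_k$ of the pieces exposed so far. Let $Z_k$ be the nominal value of the next piece, or $-\infty$ if none remains. Put $V_k=\max\{P_k,Z_k\}$.
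2. If $Z_k\ge P_k-2$, expose that one piece.
3. Answer using $S$ applied to the exposed pieces only.

**Lemma 2** *Let $m\ge2J+256J(N+1)(10W)^2$. With probability at least $7/8$, the following statements hold together.*

*(i) All answers of the auxiliary oracle agree with those for $G$.*

*(ii) $V_k-\frac14\le G(y_k)\le V_k+\frac54$ for all $k\le N+1$.*

*(iii) If $w_J$ is never exposed, then $G(y_{N+1})\ge-(J+1)T$.*

Proof: See Appendix VII-B. ■

*Stage $j$* consists of the queries after the one that exposes $\ell_j$, up to and including the one that exposes $w_j$. Call the stage *free* if it is completed, contains at most $n$ queries, and satisfies $V_k\le V_{k-1}+3$ at each of them.

**Lemma 3** *Conditionally on the history up to the exposure of $\ell_j$, stage $j$ is free with probability at most $3/4$.*

Proof: See Appendix VII-C. ■

### C. The Lower Bound

**Theorem 1** *Let $M,R>0$, $N\ge1$ and $0\le B\le N$. There are a dimension $m$, a number*

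$$\Delta\ge c_pM\Big(\frac{R}{N\sqrt{B+1}}\Big)^p,$$

*and a random $F\in\mathcal F_p(M,R)$ with $\|\nabla F\|^p\le2^pM\Delta^{p-1}$ everywhere, such that the following holds. For every $N$-query method, with probability at least $3/4$, at least one of these events occurs:*

*(a) $F(y_k)>F(y_{k-1})+\Delta$ for more than $2B$ indices $k\le N$;*

*(b) $F(\hat y)-F_\star\ge N\Delta$.*

Proof: We first treat $G$. By Lemma 1, $G$ is convex and $\|\nabla G\|\le2$. The map from $y$ to the list of pieces has first derivative of norm at most $\sqrt7$. Its higher derivatives come only from $\ell_0$, and since $W\ge1$ they are bounded by constants depending only on their order. The chain rule gives $\|D^pG\|\le C_p$, and we take $C_p\ge1$.

The point $y^\circ=-D\sum_j(u_j+2v_j)$ has norm $W$, and every piece is at most $-D$ there. The coercive function $G$ therefore has minimum $G_\star\le-D+1<0$. Since $\ell_0\le G$, every minimizer has norm at most $2W$.

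By Lemma 3, the number of stages that are not free stochastically dominates a binomial variable with parameters $J$ and $1/4$. That variable has mean $12(B+1)$ and variance $9(B+1)$. By Chebyshev's inequality, more than $3(B+1)$ stages are not free with probability at least $8/9$. With probability at least $3/4$, this event and that of Lemma 2 both occur. We distinguish two cases.

Suppose that $w_J$ is exposed, so that all stages are completed. At most $(N+1)/(n+1)\le B+1$ stages contain more than $n$ queries. Hence $V_k>V_{k-1}+3$ for more than $2B+2$ indices, at most one of which is $N+1$. By Lemma 2(ii), $G(y_k)>G(y_{k-1})+1$ at each of them.

Suppose that $w_J$ is not exposed. Then Lemma 2(iii) gives

$$G(\hat y)-G_\star\ge D-1-(J+1)T\ge JT\ge N.$$

Finally, put $\sigma=R/(2W)$, $\Delta=M\sigma^p/C_p$ and $F(y)=\Delta\,G(y/\sigma)$. Then $F\in\mathcal F_p(M,R)$, and the two cases become (a) and (b). The gradient bound follows from $\|\nabla F\|\le2\Delta/\sigma$. Since $(B+1)n\le2N$, we have $W=\mathcal O(N\sqrt{B+1})$, which gives the bound on $\Delta$. ■

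## IV. Dual Acceleration with Few Reversals

The matching method is a sequence of monotone runs. Only the first query of a run can be a reversal.

### A. Monotone Runs

---

**Algorithm 1** $\mathrm{Run}(\lambda,r,n)$

**Require:** center $\lambda$, radius $r>0$, integer $n\ge1$.

Set $Q=\{u:\|u-\lambda\|\le r\}$ and query $z_0=\lambda$.

**for** $i=0,\dots,2n-1$, compute and query

$$z_{i+1}\in\operatorname*{argmin}_{u\in Q}\Big\{F_{p-1}(u;z_i)+\frac{pM}{p!}\|u-z_i\|^p\Big\}. \tag{6}$$

**Return** the point $z\in\{z_0,\dots,z_{2n}\}$ with the smallest value of

$$\operatorname{gap}(z)=\max_{u\in Q}\nabla F(z)^\top(z-u)=\nabla F(z)^\top(z-\lambda)+r\|\nabla F(z)\|. \tag{7}$$

---

For $p=2$ and $M=1/\rho$, step (6) is a multiplier update with step size $\rho/2$, followed by projection onto $Q$. The next lemma is the standard analysis of the unaccelerated tensor method [3], [4], with a gap certificate added.

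**Lemma 4** *In Algorithm 1, $F(z_0)\ge F(z_1)\ge\dots\ge F(z_{2n})$, and the returned point satisfies*

$$\operatorname{gap}(z)\le\frac{\kappa_pMr^p}{n^{p-1}},\qquad \kappa_p=\frac{2(p+1)(4p)^{p-1}}{(p-1)!}.$$

Proof: See Appendix VII-D. ■

### B. The Accelerated Scheme

The outer loop keeps an incumbent $\nu$ and an auxiliary multiplier $\mu$. While $\nu$ misses the current target accuracy, each run either improves $\nu$ or moves $\mu$ closer to $\lambda_\star$. Put

$$\varepsilon_s=\frac{2\kappa_pMR^p}{n^{p-1}\,2^{s(3p-2)/2}},\qquad s=0,1,\dots$$

---

**Algorithm 2** Acceleration with a reversal budget

**Require:** $M$, $R$, integers $n\ge1$ and $\bar s\ge0$.

Set $\nu=\mathrm{Run}(0,R,n)$.

**for** phases $s=1,\dots,\bar s$, set $K=2^s$ and $\mu=0$, and **repeat** $3^pK$ times:

1. Set $\lambda=(1-\frac1K)\nu+\frac1K\mu$, $z=\mathrm{Run}(\lambda,RK^{-3/2},n)$ and $g=\nabla F(z)$. If $g=0$, return $z$.
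2. If $F(z)\le F(\nu)-\frac{\varepsilon_s}{2K}$, set $\nu\leftarrow z$.
3. Otherwise, set $\mu\leftarrow\mu-\frac{R}{\sqrt K}\frac{g}{\|g\|}$.

**Return** $\nu$.

---

**Theorem 2** *Let $N\ge3$ and $0\le B\le N$. There are $n$ and $\bar s$, depending only on $p$, $N$ and $B$, with the following property. On every $F\in\mathcal F_p(M,R)$, Algorithm 2 makes at most $N$ queries and at most $B$ reversals, and its output satisfies*

$$F(\hat y)-F_\star\le\frac{C_pMR^p}{N^{p-1}(B+1)^{p/2}}.$$

Proof: An early return is exactly optimal, so assume that none occurs. We show by induction that $F(\nu)-F_\star\le\varepsilon_s$ after phase $s$. For $s=0$, this follows from convexity and Lemma 4, because the first ball contains $\lambda_\star$.

Let $s\ge1$, and suppose that $F(\nu)-F_\star>\varepsilon_s$ at the end of the phase. Then this holds throughout the phase. The total decrease of $F(\nu)$ is less than $\varepsilon_{s-1}-\varepsilon_s$, so the update in step 2 occurs fewer than $2K(2^{(3p-2)/2}-1)$ times.

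With $r=RK^{-3/2}$, Lemma 4 gives $\operatorname{gap}(z)\le\varepsilon_s/(2K)$. By convexity and (7),

$$\begin{aligned}
\Big(1-\frac1K\Big)F(\nu)+\frac1KF_\star&\ge F(z)+g^\top(\lambda-z)-\frac1Kg^\top(\mu-\lambda_\star)\\
&\ge F(z)+r\|g\|-\frac{\varepsilon_s}{2K}-\frac1Kg^\top(\mu-\lambda_\star).
\end{aligned} \tag{8}$$

The left side is less than $F(\nu)-\varepsilon_s/K$. Whenever step 3 is executed, $F(z)>F(\nu)-\varepsilon_s/(2K)$, and so (8) yields

$$g^\top(\mu-\lambda_\star)>\frac R{\sqrt K}\|g\|.$$

That step therefore decreases $\|\mu-\lambda_\star\|^2$ by more than $R^2/K$. This quantity starts at no more than $R^2$, so step 3 occurs fewer than $K$ times. The two counts sum to less than $2^{3p/2}K<3^pK$, a contradiction.

Now put $B'=\min\{B+1,\lfloor N/3\rfloor\}$ and $n=\lfloor N/(3B')\rfloor$. Let $\bar s$ be the largest integer for which the number of runs, $1+3^p(2^{\bar s+1}-2)$, is at most $B'$. Each run makes $2n+1\le3n$ queries. Hence there are at most $N$ queries and at most $B'-1\le B$ reversals. Substituting

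$$2^{\bar s}>\frac{B'}{4\cdot3^p},\qquad n\ge \frac N{6B'},\qquad B'\ge\frac{B+1}6$$

into $\varepsilon_{\bar s}$ gives the stated bound. ■

### C. The Optimal Trade-off

**Theorem 3 (Price of Monotonicity)** *For all integers $p\ge2$, $N\ge3$ and $0\le B\le N$,*

$$\frac{c_pMR^p}{N^{p-1}(B+1)^{p/2}}\ \le\ \mathcal E_p(N,B)\ \le\ \frac{C_pMR^p}{N^{p-1}(B+1)^{p/2}}. \tag{9}$$

Proof: The upper bound is Theorem 2. For a method with budget $B$, Markov's inequality bounds the probability of event (a) in Theorem 1 by $B/(2B+1)<1/2$. Event (b) then has probability at least $1/4$. The expected error, averaged over $F$, is at least $N\Delta/4$, so the same holds for some fixed $F$. ■

For $p=2$, the optimal dual suboptimality is $\Theta\big(R^2/(\rho N(B+1))\big)$. A speedup by a given factor over the method of multipliers thus costs a proportional number of reversals.

For $p=3$, it is $\Theta\big(MR^3/(N^2(B+1)^{3/2})\big)$. The rate $1/N^3$ requires on the order of $N^{2/3}$ reversals, and the rate $1/N^{7/2}$ requires on the order of $N$. In both cases that many suffice.

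## V. Consequences for Rate-Matching Discretizations

Fix $H>0$. An *extrapolation method* makes two queries in iteration $k$. It first queries a center $\lambda_k$, chosen in any way from the past. It then queries a point $\nu_k$ satisfying

$$F_{p-1}(\nu_k;\lambda_k)+\frac H{p!}\|\nu_k-\lambda_k\|^p\le F(\lambda_k). \tag{10}$$

Condition (10) holds for every Taylor step with regularization at least $H$. The class therefore contains the scheme [1, Eq. (24)] with any mirror map and any momentum and mirror-step coefficients, whether prescribed or adaptive.

If $F\in\mathcal F_p(M',R)$ with $M'\le H/2$, then (2) and (10) give $F(\nu_k)+\frac H{2p!}\|\nu_k-\lambda_k\|^p\le F(\lambda_k)$. Together with convexity, this implies

$$F(\nu_k)\le F(\lambda_k),\qquad\|\nu_k-\lambda_k\|^{p-1}\le\frac{2\,p!}{H}\|\nabla F(\lambda_k)\|. \tag{11}$$

### A. Oscillation of the Iterates

The guarantees in [1] concern the sequence $\nu_k$. The necessary reversals cannot be confined to the centers.

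**Corollary 1** *Let $0\le B\le N$. Suppose that an extrapolation method with $N$ iterations has, on every $F\in\mathcal F_p(M,R)$, at most $B$ indices with $F(\nu_k)>F(\nu_{k-1})$ in expectation. In sufficiently high dimension, its worst-case expected error is at least*

$$\frac{c_p\min\{M,H\}R^p}{N^{p-1}(B+1)^{p/2}}.$$

Proof: Apply Theorem 1 with $2N$ queries and with $M'=\min\{M,H/(2^{p+1}p!)\}$ in place of $M$. Convexity, (11) and the gradient bound give

$$0\le F(\lambda_k)-F(\nu_k)\le\Big(\frac{2\,p!}H\|\nabla F(\lambda_k)\|^p\Big)^{1/(p-1)}\le\Delta.$$

An increase of more than $\Delta$ can therefore occur only from $\nu_{k-1}$ to $\lambda_k$, and it forces $F(\nu_k)>F(\nu_{k-1})$. Conclude as in Theorem 3. ■

For $p=2$ and $H$ comparable to $M$, every extrapolation method with error $\mathcal O(MR^2/N^2)$ must therefore, on some instance, worsen its iterate $\Omega(N)$ times in expectation. This proves a quantitative form of the remark in [1, §V-B].

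### B. Optimality of the Exponent $p$

With a mirror map that is uniformly convex of order $p$, the rate-matching discretization satisfies $F(\nu_k)-F_\star=\mathcal O(1/k^p)$ for every $k$ [8]. No choice of coefficients improves this exponent.

**Theorem 4** *Fix $M,R,H>0$. Suppose that a deterministic extrapolation method satisfies $F(\nu_k)-F_\star\le\epsilon_k$ for all $k\ge1$, all dimensions and all $F\in\mathcal F_p(M,R)$. Then*

$$\sum_{k\ge1}\epsilon_k^{1/p}=\infty.$$

*In particular, $\epsilon_k=\mathcal O(1/k^a)$ is impossible for $a>p$.*

Proof: See Appendix VII-E. ■

The faster methods of [9]–[11] are consistent with Theorem 4. They use searches, inner loops or damping, and their guarantees do not cover the result of every Taylor step. The theorem shows that such exemptions are unavoidable.

## VI. Conclusion

We have determined the optimal trade-off among accuracy, queries and reversals at every order of smoothness. The optimal exponent $(3p-2)/2$ splits into $p-1$, which monotone steps provide, and $p/2$, which must be paid for with reversals.

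The lower bounds need high dimension and assume only smoothness of the dual function. For $p\ge3$, additional primal structure, such as Assumptions 1 and 2 of [1], may permit faster rates. Theorem 4 determines the exponent but not logarithmic factors. It also leaves open whether a method with prescribed coefficients can beat $1/N^p$ at its final iterate alone.

## VII. Appendix

### A. Proof of Lemma 1

The function $S$ is the convolution of the maximum with a smooth, compactly supported kernel. Convexity, smoothness, the simplex property and the two-sided bound follow. If $z_j<\max_iz_i-1$, then index $j$ never attains the perturbed maximum, at $z$ or nearby. This proves the deletion property.

Let $\Phi$ be the joint density of the $\xi_i$, and let $I(y)$ be the maximizing index of $y$, which is unique almost everywhere. Then $DS(z)[h]=\int h_{I(y)}\Phi(y-z)\,dy$. Differentiating $r$ more times gives

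$$|D^{r+1}S(z)[h,\dots,h]|\le\|h\|\,\mathbb E|X|,\qquad X=\sum_{|\alpha|=r}\frac{r!}{\alpha!}h^\alpha\prod_i\frac{\varphi^{(\alpha_i)}(\xi_i)}{\varphi(\xi_i)}.$$

Each factor with $\alpha_i\ge1$ has mean zero and finite variance. Terms whose multi-indices have different supports are therefore orthogonal. At most $2^r$ multi-indices share a support, so

$$\mathbb EX^2\le C_r\sum_{|\alpha|=r}h^{2\alpha}\le C_r\|h\|^{2r}.$$

Polarization gives the bound on the operator norm. ■

### B. Proof of Lemma 2

Exposure decisions use only nominal values. We may therefore draw each direction at the moment its piece is exposed, and draw the remaining ones at the end. Conditionally on the history before query $k$, each unexposed direction $e$ is uniform on the unit sphere of a subspace of dimension at least $m-2J$. If $\|y_k\|\le10W$, Markov's inequality gives

$$\Pr\big(|e^\top y_k|>\tfrac14\big)\le\frac{16(10W)^2}{m-2J}.$$

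There are at most $2J(N+1)$ such pairs. With probability at least $7/8$, all these inner products are at most $1/4$ in absolute value. We work on this event.

If $\|y_k\|>10W$, then $\ell_0(y_k)\ge1.6\|y_k\|>\sqrt2\|y_k\|+2$. Every other piece and every nominal value is at most $\sqrt2\|y_k\|$. Thus nothing is exposed, and (i)–(iii) hold at this query.

Now let $\|y_k\|\le10W$, and evaluate all pieces at $y_k$. Let $P'$ be the largest exposed piece after the query, and let $j\ge0$ be the largest index for which $\ell_j$ is then exposed. We show that every unexposed piece is less than $P'-1$. Any piece with index greater than $j$ is at most $-(j+1)T+\frac14$. There are two cases.

*Either $j=0$, or $w_j$ was exposed before this query.* If $j=J$, there is nothing to prove. Otherwise $\ell_{j+1}$ failed the exposure test, so $P'>-(j+1)T+2$, as required.

*Otherwise, $v_j$ was unexposed before this query.* If $w_j$ remains unexposed, there are two possibilities:

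- It failed the exposure test. Then $w_j<P'-2+\frac14$.
- The floor $\ell_j$ was exposed at this query. Then $w_j\le-jT-\frac32\le\ell_j-\frac54$.

In both, $w_j<P'-1$. Whether or not $w_j$ is exposed, it follows that

$$P'\ge\frac{\ell_j+w_j}2\ge-jT-\frac T2-\frac18>-(j+1)T+2. \tag{12}$$

This handles the later pieces.

Statement (i) now follows from Lemma 1. Statement (ii) follows from $|P'-V_k|\le\frac14$. For (iii), use $G\ge(\ell_J+w_J)/2$ and the last two inequalities of (12) with $j=J$. ■

### C. Proof of Lemma 3

Condition on the seed of the method and on the history up to the query $k_0$ that exposes $\ell_j$, including $u_j$. The variable $t_j$ is still uniform on $[2,T]$.

Let $\tilde y_1,\tilde y_2,\dots$ be the subsequent queries that the method would make if $w_j$ were never exposed. They do not depend on $t_j$. Let $\pi_i-jT$ be the largest exposed piece at $\tilde y_i$, and put

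$$a_i=-u_j^\top\tilde y_i,\qquad \pi_0=V_{k_0}+jT.$$

The exposure rule gives $0\le\pi_0\le2$. Since $\ell_j$ is exposed, $a_i\ge-\pi_i$.

The wall is exposed at the first $i\ge1$ with $a_i-t_j\ge\pi_i-2$. At that query,

$$V_{k_0+i}+jT=\max\{\pi_i,\ a_i-t_j\}.$$

If the stage is free and ends at $i$, then $\pi_l\le\pi_{l-1}+3$ for all $1\le l\le i$, and

$$a_i-\pi_{i-1}-3\ \le\ t_j\ \le\ \min\{T,\ a_i-\pi_i+2\}. \tag{13}$$

Moreover, $\pi_l>-T/2$ for all $l<i$. Otherwise $a_l-t_j\ge-T/2\ge\pi_l$, and the wall would have been exposed earlier.

Let $\bar\imath\le n$ be the largest index within the horizon that satisfies these two conditions on $\pi$. For $1\le i\le\bar\imath$, the set of $t_j$ satisfying (13) has length at most the nonnegative number

$$\pi_{i-1}-\max\{\pi_i,-T/2\}+5.$$

This is immediate when $\pi_i>-T/2$. When $\pi_i\le-T/2$, use $t_j\le T$ and $a_i\ge T/2$.

These bounds telescope, and their sum is at most $\pi_0+T/2+5n\le27n$. The stage is therefore free with probability at most $27n/(40n-2)<3/4$. ■

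### D. Proof of Lemma 4

Let $\Omega_i$ be the objective in (6). Put $h_i=z_{i+1}-z_i$ and $\delta_i=F(z_i)-\min_QF$. By (2), for every $u\in Q$,

$$F(z_{i+1})+\frac M{p!}\|h_i\|^p\le\Omega_i(z_{i+1})\le F(u)+\frac{(p+1)M}{p!}\|u-z_i\|^p. \tag{14}$$

Taking $u=z_i$ proves monotonicity.

Next take $u$ a fraction $\tau_i=p/(i+p)$ of the way from $z_i$ to a minimizer over $Q$. This gives

$$\delta_{i+1}\le(1-\tau_i)\delta_i+E\tau_i^p,\qquad E=\frac{(p+1)M(2r)^p}{p!}.$$

Let $\Gamma_i=i(i+1)\cdots(i+p-1)$. Then $\Gamma_{i+1}\delta_{i+1}\le\Gamma_i\delta_i+p^pE$, and hence $\delta_n\le p^pE/n^{p-1}$.

Summing (14) with $u=z_i$ over $n\le i<2n$ shows that, for one such $i$,

$$\|h_i\|^p\le\frac{p!\,\delta_n}{Mn}\le(p+1)\Big(\frac{2pr}n\Big)^p\le\Big(\frac{4pr}n\Big)^p.$$

Optimality in (6) gives $\nabla\Omega_i(z_{i+1})^\top(z_{i+1}-u)\le0$ for all $u\in Q$. Using (2),

$$\operatorname{gap}(z_{i+1})\le2r\|\nabla F(z_{i+1})-\nabla\Omega_i(z_{i+1})\|\le\frac{2r(p+1)M}{(p-1)!}\|h_i\|^{p-1}\le\frac{\kappa_pMr^p}{n^{p-1}}.\qquad ■$$

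### E. Proof of Theorem 4

By shrinking the class and rescaling, we may assume that $M=R=1$ and $H\ge2$. Suppose that $\sum_k\epsilon_k^{1/p}<\infty$. We hide one direction for $K$ iterations, and then show that the guarantee prevents the method from traveling far along it. Both $K$ and a large number $D$ are chosen below.

*Hiding a direction.* For an orthonormal basis $u_1,\dots,u_{2K},e$ of a subspace of $\mathbb R^{4K+1}$, let

$$G(y)=S\Big(u_1^\top y-2,\ u_2^\top y-4,\ \dots,\ u_{2K}^\top y-4K,\ -\frac{e^\top y}{\sqrt{2K}}-4K-2,\ -D\Big).$$

Put $\sigma=1/(2D\sqrt K)$ and $F(y)=\gamma\sigma^pG(y/\sigma)$. By Lemma 1, we can choose $\gamma\in(0,1]$, depending only on $p$, so that $\|D^pF\|\le1/2$. Also $\|\nabla F\|\le\sigma^{p-1}$.

Choose $u_i$ orthogonal to the first $i$ queries, and $e$ orthogonal to the first $2K$ queries. This can be done inductively. At query $i$, piece $i$ equals $-2i$ and all later nonconstant pieces are at most $-2i-2$. By Lemma 1, the later pieces do not affect the answer.

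Only the constant piece is active at the unit vector $\sigma D(\sqrt{2K}\,e-\sum_iu_i)$. This vector therefore minimizes $F$, and $F\in\mathcal F_p(1,1)$. For $D$ large in terms of $K$, the piece involving $e$ shows that

$$e^\top y\le\tfrac14\quad\Longrightarrow\quad F(y)-F_\star\ge\gamma\sigma^p\Big(D-1-\frac D{2\sqrt2}-4K-2\Big)\ge\frac{\gamma\sigma^{p-1}}{4\sqrt K}. \tag{15}$$

*Bounding the travel.* Let $\beta_k$ be the largest value of $e^\top y$ among the queries made on $F$ in the first $k$ iterations. Then $\beta_K=0$. Fix $k>K$, and consider

$$\tilde F(y)=F(y)+\omega\,(e^\top y-\beta)_+^p,\qquad\beta=\beta_{k-1}+\sigma,\qquad\omega=\frac1{2^p\,p\cdot p!}.$$

Its derivative of order $p-1$ is $1$-Lipschitz. It has a minimizer in the span of the basis with $u_i^\top y=-\sigma D$ for all $i$ and $0\le e^\top y\le1/\sqrt2$. Hence $\tilde F\in\mathcal F_p(1,1)$.

The functions $F$ and $\tilde F$ agree near all queries of the first $k-1$ iterations. The method therefore chooses the same center $\lambda_k$ on both. Let $\tilde\nu_k$ be its step on $\tilde F$, and put

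$$t=(e^\top\lambda_k-\beta)_+,\qquad \tilde t=(e^\top\tilde\nu_k-\beta)_+.$$

By (11),

$$\|\tilde\nu_k-\lambda_k\|\le\big(p!\,(\sigma^{p-1}+p\omega t^{p-1})\big)^{1/(p-1)}\le p!\,\sigma+\frac t2,$$

so $t\le2\tilde t+2\,p!\,\sigma$. The guarantee on $\tilde F$ gives

$$\epsilon_k\ge\tilde F(\tilde\nu_k)-\tilde F(\tilde\nu_k-\tilde te)\ge\omega\tilde t^{\,p}-\sigma^{p-1}\tilde t.$$

Thus either $\omega\tilde t^{\,p-1}\le2\sigma^{p-1}$ or $\omega\tilde t^{\,p}\le2\epsilon_k$. On $F$ itself, (11) gives $\|\nu_k-\lambda_k\|\le p!\,\sigma$. Combining these bounds,

$$\beta_k-\beta_{k-1}\le C\big(\epsilon_k^{1/p}+\sigma\big), \tag{16}$$

where $C$ depends only on $p$.

*Conclusion.* Fix $K$ so that $C\sum_{k>K}\epsilon_k^{1/p}\le1/8$. For each sufficiently large integer $N$, choose $D$ so that $\sigma=1/(8CN)$. Summing (16) gives $\beta_N\le1/4$, and (15) then yields

$$\epsilon_N\ge\frac{\gamma}{4\sqrt K\,(8CN)^{p-1}}.$$

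This holds for all large $N$, which contradicts the summability of $\epsilon_N^{1/p}$. ■
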